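# Minimax estimation of effect magnitudes in multi-group scalar on vector-valued image regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a scalar outcome is regressed on an image with a vector at each voxel, the main object of interest is the length $r(v)=|\beta(v)|$ of the coefficient. Existing theory reaches $r$ only through $\beta$, and so inherits all the roughness of the direction of $\beta$. We determine the minimax rate for $r$ itself. There are $n$ subjects and $p\ge n$ voxels in dimension $d$, the magnitude is a thresholded $\alpha$-smooth function, and the direction has smoothness $\gamma$. For known predictor covariance we find the rate up to constants, and it has three regimes. The direction costs nothing exactly when $\gamma\ge\alpha d/(4\alpha+2d)$. For arbitrary directions, the magnitude and its support can be recovered if and only if $p=o(n^2)$, although $\beta$ cannot be estimated consistently. If the covariance must be learned from $N$ images, an unavoidable term $N^{-\gamma/d+o(1)}$ appears on fine grids. We also obtain sharp rates for a growing number of groups that share only their magnitude, and for cross-group inner products.

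**Keywords:** Image regression, Information percolation, Minimax rate, Multi-group, Soft-thresholding, Variable selection.

## 1 Introduction

Diffusion tensor imaging, colour microscopy and multimodal scanners record several numbers at each voxel. Roy and Lan (2022) regress a scalar outcome on such an image through a coefficient field $\beta(v)\in\mathbb R^q$. They argue that the separate coordinates of $\beta(v)$ have little meaning. The quantity to report is $r(v)=|\beta(v)|$, which they call the universal magnitude, and its support is the set of relevant voxels. With several groups of patients they also study the inner products $\beta_g(v)^T\beta_{g'}(v)$.

Their prior soft-thresholds the norm of a latent Gaussian process, extending the scalar construction of Kang, Reich and Staicu (2018). Their statements about the magnitude are deduced from a contraction rate for $\beta$ by the triangle inequality, with every coordinate of $\beta$ assumed smooth.

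This ties the target to a nuisance parameter. The direction of an effect on fibre orientation may turn quickly, or jump where bundles meet, while its strength varies slowly. If the direction has smoothness $\gamma$, no procedure estimates $\beta$ faster than $n^{-\gamma/(2\gamma+d)}$. We show that the magnitude can be learned much faster, and we find how much.

For example, take three-dimensional images with $p=n^3$ voxels. Let the magnitude be the positive part of a twice differentiable function, and let the direction jump across smooth surfaces. Our theorems give these rates.

| Target | Predictor covariance | Minimax rate |
|---|---|---|
| $\beta$ | known | no faster than $n^{-1/8}$ |
| $r$ | unknown | $n^{-1/6}\exp\{-\Theta(\sqrt{\log n})\}$ |
| $r$ | known, or learned from $n^{12/7}$ images | $n^{-2/7}$ |

The last rate could not be improved even if the direction were given.

The closest earlier results concern a single number, the total signal strength of a linear model. For known covariance its rate is $\sqrt p/n$ (Dicker, 2014; Verzelen and Gassiat, 2018), so the boundary $p=o(n^2)$ already occurs there. Kong and Valiant (2018) treat unknown covariance by polynomial approximation of its inverse, with a matching lower bound at fixed accuracy. Lu (2026) treats one linear functional when $p$ is proportional to $n$.

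Elbows for quadratic functionals go back to Bickel and Ritov (1988). Our fine-grid exponent also occurs for variance functions (Shen et al., 2020) and heterogeneous treatment effects (Kennedy et al., 2024). In coherent imaging, Xing, Jana and Maleki (2025) estimate an amplitude that is multiplied by random Gaussian speckle. Here the direction is fixed and arbitrary within its class.

Three difficulties separate our problem from these.

- The magnitude is the square root of a quadratic quantity, and it vanishes on whole regions. Estimating $r^2$ at one resolution and taking a root loses accuracy near zero. We let the resolution depend on the local effect size.
- A lower bound must randomize $\beta$ while prescribing its length exactly at every voxel. We use a product of small random rotations, in the spirit of the corrugations of Nash (1954).
- For unknown covariance, that constraint must be kept while the accuracy tends to zero. We hide the magnitude behind a long chain of latent factors and apply the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020).

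In summary, we provide a) the minimax rate for the magnitude, without logarithmic gaps; b) the cost of not knowing the predictor covariance; and c) sharp multi-group rates, including for a growing number of groups, a regime raised by Roy and Lan. Section 2 describes the model, Section 3 states the results, Section 4 constructs the estimator, and Section 5 discusses what remains open. Proofs are in the Supplementary materials.

## 2 Modeling framework

Let $\mathcal V\subset[0,1]^d$ be a set of $p$ voxels. Subject $i$ has an image $D_i:\mathcal V\to\mathbb R^q$ and a response
$$
y_i=p^{-1/2}\sum_{v\in\mathcal V}D_i(v)^T\beta(v)+e_i,\qquad e_i\sim N(0,\sigma^2),\qquad i=1,\dots,n. \tag{1}
$$
Subjects are independent and identically distributed, and errors are independent of images. The variance $\sigma^2\in[1/2,2]$ is unknown. We take $\mathbb ED_i=0$ and omit the intercept, since differencing pairs of subjects removes both.

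Write $\mu(f)=p^{-1}\sum_vf(v)$ and $\|f\|_1=\mu(|f|)$. Fields on $\mathcal V$ carry the inner product $\langle u,u'\rangle=\mu(u^Tu')$ and its norm $\|u\|$. With $X_i=p^{1/2}D_i$, model (1) reads $y_i=\langle X_i,\beta\rangle+e_i$. If $K$ is the covariance matrix of the vectorized image, then $\mathbb E\{\langle X_i,u\rangle X_i\}=Ku$.

The transformation of Roy and Lan maps a latent vector $x$ to $(|x|-\lambda)_+\,x/|x|$. It is a thresholded scalar times a unit vector. We give these two factors separate degrees of smoothness and write
$$
\beta=r\theta,\qquad r=f_+,\qquad |\theta(v)|=1 .
$$
Thus $r$ may vanish on regions and have kinks along their boundaries.

## 3 Theoretical support

*Notations:* Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed quantities $d,q,\alpha,\gamma,L,\kappa$. All statements are for sufficiently large $n$. For an integer $k\ge1$, the projection $P_k$ averages a field over the voxels in each of the $k^d$ half-open cubes of side $1/k$.

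### 3.1 Design locations and assumptions

**Assumption 1 (Design points).** The set $\mathcal V$ consists of the midpoints of the $p=m^d$ cubes of side $1/m$. Also $p\ge n$ and $q\ge2$.

Note that $P_k$ is the identity for $k\ge m$.

**Assumption 2 (Predictor process).** For a constant $\kappa>1$, the eigenvalues of $K$ lie in $[1/\kappa,\kappa]$, and $\mathbb Ee^{\langle X_i,u\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u$.

The eigenvalue condition is that of Kang et al. and of Roy and Lan. The moment condition covers Gaussian images. It also covers centered unit-vector images with independent voxels.

**Assumption 3 (Coefficient function).** For constants $\alpha>0$, $0\le\gamma\le1$ and $L\ge1$,
$$
\|f\|_{C^\alpha[0,1]^d}\le L,\qquad \|\theta-P_k\theta\|\le Lk^{-\gamma}\quad\text{for all }k\ge1.
$$

The second condition is empty when $\gamma=0$. For suitable $L$ it holds for $\gamma$-Hölder directions. With $\gamma=1/2$ it holds for piecewise Lipschitz directions that jump across finitely many smooth hypersurfaces.

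**Remark 1.** Roy and Lan use a condition that places the sample covariance within half the smallest eigenvalue of $K$ in operator norm. This cannot hold when $pq>n$, because the sample covariance is then singular. We assume nothing about the sample covariance.

### 3.2 The minimax rate for a single group

Let $R_K(n,p)=\inf_{\hat r}\sup\mathbb E\|\hat r-r\|_1$. The supremum is over all models satisfying Assumptions 1–3 with a given, known $K$. Put
$$
\gamma^*=\frac{\alpha d}{4\alpha+2d},\qquad p^*=n^{2\alpha d/(4\alpha\gamma+2\gamma d+\alpha d)} .
$$

**Theorem 1 (Minimax rate).** *For every admissible $K$, we have $R_K(n,p)\asymp\varepsilon_{n,p}$, where*
$$
\varepsilon_{n,p}=\begin{cases}
n^{-\alpha/(2\alpha+d)}, & \gamma\ge\gamma^*,\\[2pt]
\big(p^{1-4\gamma/d}/n^2\big)^{\alpha/(4\alpha+d)}, & \gamma<\gamma^*,\ p\le p^*,\\[2pt]
n^{-4\alpha\gamma/(4\alpha\gamma+2\gamma d+\alpha d)}, & \gamma<\gamma^*,\ p> p^* .
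\end{cases}
$$
*The minimax $\|\cdot\|_1$ risk for $\beta$ itself is at least $cn^{-\gamma/(2\gamma+d)}$.*

Since $\gamma^*<d/4$, direction smoothness $d/4$ suffices for the first rate, however smooth the magnitude is. In the third regime the lower bound comes from effects of constant size. In the second it comes from weak effects, of size $\varepsilon_{n,p}\,p^{2\gamma/d}$.

All our lower bounds use Gaussian predictors and hold with probability bounded away from zero. They therefore also limit the uniform contraction rate of the posterior under any prior.

**Corollary 1 (Variable selection).** *Let $K$ be known and $S=\{v\in\mathcal V:r(v)>0\}$. Call a set estimator $\hat S$ consistent if $\mathbb E\mu(\hat S\triangle S)\to0$, uniformly in $\theta$ and $\sigma$, for every fixed $f$ such that the boundary of $\{f>0\}$ has zero volume. If $\gamma>0$, a consistent $\hat S$ exists for every growth rate of $p$. If $\gamma=0$, one exists if and only if $p=o(n^2)$.*

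The sparsity condition that motivated Roy and Lan makes knowledge of $K$ unnecessary.

**Corollary 2 (Sparse covariance).** *Let the images be Gaussian and $\log p=O(\log n)$. Suppose $\max_i\sum_j|K_{ij}|^s$ is bounded for some $0\le s<d/(2\alpha+d)$. Then an estimator that does not use $K$ satisfies $\|\hat r-r\|_1=O_P(\varepsilon_{n,p})$, uniformly over the model.*

### 3.3 Unknown predictor covariance

Suppose now that only Assumption 2 is known about $K$. There are $N\ge n$ independent images, of which $n$ have responses. Let $R(n,N,p)$ be the resulting minimax risk.

**Theorem 2 (Unknown covariance).** *Let $\gamma\le\alpha$.*

*(a) For every integer $0\le J\le\sqrt{\log N}$,*
$$
R(n,N,p)\lesssim e^{CJ^2}\varepsilon_{n,p}+e^{-c\gamma J}N^{-\gamma/d}.
$$
*If $N\ge Cp\log^2N$, then $R(n,N,p)\lesssim\varepsilon_{n,p}$.*

*(b) For every integer $J\ge1$ with $p\ge CJN^{1+1/J}$,*
$$
R(n,N,p)\gtrsim\varepsilon_{n,p}+c^JN^{-(1+1/J)\gamma/d}.
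$$
*The second term remains a lower bound when $r$ is known to be constant and all $N$ images have responses.*

Fix $\eta>0$, and suppose that $\gamma>0$ and $p\ge N^{1+\eta}$. Then the rate is $\max\{\varepsilon_{n,p},N^{-\gamma/d+o(1)}\}$. So $\varepsilon_{n,p}^{-d/\gamma}$ images restore the rate of Theorem 1, and polynomially fewer do not. If also $N^{-\gamma/d}\ge N^\eta\varepsilon_{n,p}$, taking $J$ proportional to $\sqrt{\log N}$ in both parts gives
$$
R(n,N,p)=N^{-\gamma/d}\exp\{-\Theta(\sqrt{\log N})\},
$$
with constants depending on $\eta$. This rate is not a power of $N$, even up to logarithmic factors.

### 3.4 Results for multi-group

Let there be $G$ independent groups of $n$ subjects. Group $g$ follows (1) with its own $\beta_g$ and $\sigma_g$. Each group satisfies Assumptions 1–3, with a common known $K$. Define
$$
\varepsilon_1=(Gn)^{-\frac{\alpha}{2\alpha+d}},\qquad
\varepsilon_2=\min\left\{(Gn^2)^{-\frac{2\alpha\gamma}{4\alpha\gamma+2\gamma d+\alpha d}},\ \Big(\frac{p^{1-4\gamma/d}}{Gn^2}\Big)^{\frac{\alpha}{4\alpha+d}}\right\}.
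$$
For $G=1$ and $p\ge n$, direct comparison gives $\max(\varepsilon_1,\varepsilon_2)=\varepsilon_{n,p}$.

**Theorem 3 (Growing number of groups).** *Suppose $\beta_g=r\theta_g$, with a shared magnitude and unrelated directions. Let $\gamma<d/4$, $\gamma\le\alpha/2$, $1\le G\le e^{\sqrt n}$ and $p\ge Gn$. Then the minimax risk for $r$ is of order $\max(\varepsilon_1,\varepsilon_2)$, uniformly in $G$.*

Groups therefore borrow strength even when their directions have nothing in common. The effective sample size is $Gn$ in the first term and $\sqrt G\,n$ in the second. For arbitrary directions, consistency is possible exactly when $p=o(Gn^2)$.

**Theorem 4 (Cross-group inner product).** *Let $G=2$, $\beta_g=r_g\theta_g$ and $\gamma\le\alpha$. Suppose $\theta_1^T\theta_2$ agrees on $\mathcal V$ with a function of $C^\alpha$ norm at most $L$. Then the minimax $\|\cdot\|_1$ risk for $\beta_1^T\beta_2$ is of order*
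$$
\max\left[n^{-\frac{\alpha}{2\alpha+d}},\ \min\left\{n^{-\frac{4\alpha\gamma}{4\alpha\gamma+2\gamma d+\alpha d}},\ (p/n^2)^{\frac{\alpha}{2\alpha+d}}\right\}\right].
$$

## 4 Estimator specification and computation

The estimator starts from two independent *pilots* $\hat\beta_1,\hat\beta_2$. For known $K$ these are $K^{-1}\hat b_1$ and $K^{-1}\hat b_2$, where $\hat b_j$ averages $y_iX_i$ over the $j$th half of the sample. They need not be consistent. Pilots for unknown $K$ are built in Section S1.

Assume $\gamma<d/4$. For a single group with $\gamma\ge\gamma^*$, we replace $\gamma$ by $\gamma^*$ throughout this construction, which only enlarges the model. Given a target accuracy $\epsilon\in(0,1]$, set
$$
t=\epsilon^{-d/\alpha},\quad k_*=\min\{m,\epsilon^{-1/(2\gamma)}\},\quad \rho_*=\epsilon k_*^{2\gamma},\quad
k(\rho)=\Big\lceil k_*\min(1,\rho/\rho_*)^{4/(d+4\gamma)}\Big\rceil , \tag{2}
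$$
with $k_*=m$ if $\gamma=0$. Here $k(\rho)$ is the resolution used for effects of size $\rho$.

Let $\mathcal W$ be an $\epsilon$-net, in supremum norm, of the admissible magnitudes. We may take $0\le w\le L$ for $w\in\mathcal W$, and $\log|\mathcal W|\le Ct$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For each ordered pair $w,w'\in\mathcal W$, proceed as follows.

1. Give voxel $v$ the *level* $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which $\rho\le w(v)+w'(v)+\epsilon<2\rho$. Put $\phi(v)=\operatorname{sign}\{w(v)-w'(v)\}/\rho$.
2. Place two voxels in the same *cell* if they have the same level $\rho$, have the same sign of $w-w'$, and lie in the same cube of side $1/k(\rho)$. Let $\phi_B$ be the value of $\phi$ on the cell $B$.
3. Let $H_B$ be the orthogonal projection onto the fields $(wz+w'z')1_B$, where $z,z'$ are constant vectors. Put $A=\sum_B\phi_BH_B$.

Both $\phi=\phi_{w,w'}$ and $A=A_{w,w'}$ change sign when $w$ and $w'$ are exchanged. The estimator is
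$$
\hat r\in\arg\min_{w\in\mathcal W}\Delta(w),\qquad
\Delta(w)=\max_{w'\in\mathcal W}\big|\langle\hat\beta_1,A_{w,w'}\hat\beta_2\rangle-\mu(\phi_{w,w'}w^2)\big| . \tag{3}
$$
This is the minimum distance principle of Yatracos (1985), in the pairwise form of Mahalanabis and Štefankovič (2008). The weight $1/\rho$ turns a difference of squares into a difference of magnitudes. The factors $w,w'$ in $H_B$ absorb the variation of $r$, including its kinks, so the cells only have to resolve $\theta$.

**Remark 2 (Polynomial time).** For a single group, a variant of (3) runs in polynomial time and loses at most a factor $\log n$. The argument follows the proof of Proposition S1.

## 5 Discussion

The magnitude of a vector-valued effect has its own minimax theory, and estimating the coefficient first can lose a polynomial factor. Theorem 2 also bears on study design, since scans without outcomes can improve the rate polynomially.

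Our estimators use $\alpha$, $\gamma$ and $L$, and we have not proved adaptation to them. We make no claim that the posterior of Roy and Lan attains these rates. A prior with separate scales for magnitude and direction is a natural candidate. Finally, the eigenvalue condition shared with the earlier papers excludes images that are smooth at a fixed spatial scale. Those lead to an inverse problem that is not treated here.

# Supplementary materials

## S1 Predictor process

Call a random field $\xi$ *$\nu$-sub-Gaussian on the event $\mathcal E$* if
$$
\mathbb E\{e^{\langle u,\xi\rangle}1_{\mathcal E}\}\le e^{\nu\|u\|^2/2}\quad\text{for all }u .
$$

**Lemma S1.** *Let $(s_i,X_i)$, $i\le n$, be i.i.d., with $X_i$ as in Assumption 2 and $\mathbb Ee^{s_i^2/\Lambda^2}\le2$. Then $\xi=n^{-1}\sum_is_iX_i-\mathbb Es_1X_1$ is $(C\Lambda^2/n)$-sub-Gaussian on $\mathcal E=\{\sum_is_i^2\le2n\Lambda^2\}$. Moreover $\mathbb P(\mathcal E^c)\le e^{-n}$.*

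*Proof.* Take $\Lambda=1$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le2^ne^{-2n}$. Put $\lambda=\|u\|$ and $Z_i=\langle X_i,u\rangle/\lambda$. The products $s_iZ_i$ have bounded sub-exponential norm, so $\mathbb Ee^{\langle u,\xi\rangle}\le e^{C\lambda^2/n}$ for $\lambda\le cn$.

For $\lambda>cn$, use $\lambda s_iZ_i/n\le\kappa\lambda^2s_i^2/n^2+Z_i^2/(4\kappa)$ and $\mathbb Ee^{Z_i^2/(4\kappa)}\le\sqrt2$. They give
$$
\mathbb E\{e^{\langle u,\xi\rangle}1_{\mathcal E}\}\le\exp(2\kappa\lambda^2/n+C\lambda+n)\le e^{C'\lambda^2/n}.\qquad\square
$$

**Lemma S2.** *(a) If $\xi$ is $\nu$-sub-Gaussian on $\mathcal E$ and lies in a fixed subspace of dimension at most $M$, then $\mathbb P(\|\xi\|^2>6M\nu,\ \mathcal E)\le e^{-M}$.*

*(b) For $j=1,2$, let $\hat\beta_j=\beta_j^\circ+\xi_j$, with $\beta_j^\circ$ nonrandom and $\xi_j$ $\nu$-sub-Gaussian on $\mathcal E_j$. Suppose the two pairs $(\xi_j,\mathcal E_j)$ are independent. For self-adjoint $A$ and $x>0$, outside a subset of $\mathcal E_1\cap\mathcal E_2$ of probability at most $6e^{-x}$, we have on $\mathcal E_1\cap\mathcal E_2$*
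$$
|\langle\hat\beta_1,A\hat\beta_2\rangle-\langle\beta_1^\circ,A\beta_2^\circ\rangle|
\le4\Big\{\sqrt{\nu x}\,(\|A\beta_1^\circ\|+\|A\beta_2^\circ\|)+\nu\sqrt x\,\|A\|_F+\nu x\|A\|_{op}\Big\}.
$$

*Proof.* We use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Let $g$ be an independent standard Gaussian element. If $U$ is self-adjoint and $\nu\|U\|_{op}^2\le1/2$, then
$$
\mathbb E\{e^{\|U\xi\|^2/2}1_{\mathcal E}\}=\mathbb E\{e^{\langle Ug,\xi\rangle}1_{\mathcal E}\}\le\det(I-\nu U^2)^{-1/2}\le e^{\nu\|U\|_F^2}. \tag{4}
$$
For (a), let $U$ be $(2\nu)^{-1/2}$ times the projection onto the subspace, and apply Markov's inequality.

For (b), integrate over $\xi_1$ and then use (4). For $|\lambda|\nu\|A\|_{op}\le1/2$, this gives
$$
\mathbb E\{e^{\lambda\langle\xi_1,A\xi_2\rangle}1_{\mathcal E_1\cap\mathcal E_2}\}\le e^{\lambda^2\nu^2\|A\|_F^2}.
$$
Apply Markov's inequality with $|\lambda|\nu=\min\{\sqrt x/\|A\|_F,\,1/(2\|A\|_{op})\}$. The two linear terms have the usual sub-Gaussian tails. $\square$

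When $\gamma\le\alpha$, comparison of $\beta$ with $(P_kr)(P_k\theta)$ gives
$$
\|\beta-P_k\beta\|\le L\|\theta-P_k\theta\|+\|r-P_kr\|_\infty\lesssim k^{-\gamma}. \tag{5}
$$

The next lemma inverts $K$ by an iteration that uses fresh images at each step. Its second phase works in dimension larger than $N$. That phase is an iterative form of the polynomial approximation idea of Kong and Valiant (2018).

**Lemma S3 (Pilots for unknown covariance).** *In the setting of Theorem 2, let $0\le J\le\sqrt{\log N}$. There are pilots as in Lemma S2(b) with*
$$
\nu\lesssim e^{CJ^2}/n,\qquad \|\beta_j^\circ-\beta\|\lesssim e^{-c\gamma J}N^{-\gamma/d},\qquad \mathbb P(\mathcal E_j^c)\lesssim1/n .
$$
*If $N\ge Cp\log^2N$ and $J=0$, then $\|\beta_j^\circ-\beta\|\le L/N$.*

*Proof.* Divide the subjects with responses equally between the two pilots, and likewise those without. We describe one pilot. Compute $\hat b$ from $\lfloor n/4\rfloor$ subjects. At least $N/5$ images remain.

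*The iteration.* Put $T=I-K/\kappa$, so that $\|T\|_{op}\le\varrho:=1-\kappa^{-2}$. Let $J_0$ be the least integer with $\varrho^{J_0}\le1/N$. Step $j$ uses a fresh batch of $N_j$ images and a dimension bound $M_j$, where
$$
N_j=\Big\lfloor\frac N{20(J_0-j+1)^2}\Big\rfloor,\quad M_j=c_1N_j\qquad(1\le j\le J_0),
$$
$$
N_j=\lfloor N/(10J)\rfloor,\quad M_j=Ne^J\qquad(J_0<j\le J_0+J).
$$
The constant $c_1\le1$ is chosen below. The batches use at most $N/5$ images in total. Let $\hat K_j$ be the second moment matrix of batch $j$. Let $\Pi_j=P_{k_j}$ with $k_j=\lfloor(M_j/q)^{1/d}\rfloor$, so that $\Pi_j$ has rank at most $M_j$. Starting from $x_0=0$, set
$$
x_j=\Pi_j\{x_{j-1}+\kappa^{-1}(\hat b-\hat K_jx_{j-1})\}.
$$
The pilot is the last iterate. Let $x_j^\circ$ obey the same recursion with $K\beta$ and $K$ in place of $\hat b$ and $\hat K_j$.

*Bias.* Since $x_j^\circ=\Pi_j\{\beta+T(x_{j-1}^\circ-\beta)\}$,
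$$
\|x_j^\circ-\beta\|\le\|\beta-\Pi_j\beta\|+\varrho\|x_{j-1}^\circ-\beta\|.
$$
In particular $\|x_j^\circ\|\le C$. By (5), the bias after $J_0$ steps is at most
$$
L/N+C\sum_{i\ge0}\varrho^i\{(i+1)^2/N\}^{\gamma/d}\lesssim N^{-\gamma/d}.
$$
After $J$ more steps it is at most $CN^{-\gamma/d}(\varrho^J+e^{-J\gamma/d})$. If $N\ge Cp\log^2N$, every $\Pi_j$ is the identity and only the term $L/N$ remains.

*Noise.* Put $\xi_0=(\hat b-K\beta)/\kappa$ and $\xi_i=(K-\hat K_i)x_{i-1}/\kappa$. Then
$$
x_j-x_j^\circ=\sum_{i=1}^jU_{ji}(\xi_0+\xi_i),\qquad U_{ji}=\Pi_jT\cdots\Pi_{i+1}T\Pi_i,\qquad\|U_{ji}\|_{op}\le\varrho^{j-i}.
$$
Starting from $\nu_0=M_0=0$, define
$$
\Lambda_j^2=C_1(1+M_j\nu_j),\qquad \nu_j=C_2\Big\{\frac1n+\sum_{i=1}^j\varrho^{2(j-i)}\frac{\Lambda_{i-1}^2}{N_i}\Big\}. \tag{6}
$$
Let $\mathcal G_0$ be the event of Lemma S1 for $\hat b$. Let $\mathcal G_j$ be the intersection of three events: $\mathcal G_{j-1}$; $\{\|x_{j-1}\|\le\Lambda_{j-1}\}$; and the event of Lemma S1 for batch $j$, with $s=\langle X,x_{j-1}\rangle$ and $\Lambda=2\sqrt\kappa\,\Lambda_{j-1}$.

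Integrate out batches $j,j-1,\dots,1$ and then $\hat b$, applying Lemma S1 conditionally each time. For $C_2$ large, this shows that $x_j-x_j^\circ$ is $\nu_j$-sub-Gaussian on $\mathcal G_j$. For $C_1$ large, Lemma S2(a) then gives $\mathbb P(\|x_j\|>\Lambda_j,\ \mathcal G_j)\le e^{-M_j}$. The last event therefore fails with probability at most
$$
e^{-\lfloor n/4\rfloor}+\sum_j(e^{-N_j}+e^{-M_j})\lesssim1/n .
$$

It remains to solve (6). For $i\le j\le J_0$,
$$
1/N_i\le2(1+j-i)^2/N_j,\qquad \Lambda_{i-1}^2/N_i\le C_1(1/N_i+c_1\nu_{i-1}).
$$
Suppose that $\nu_i\le C_3(1/n+1/N_i)$ for $1\le i<j$. Then (6) gives $\nu_j\le C_4(1+c_1C_3)(1/n+1/N_j)$, where $C_4\ge1$ does not depend on $c_1$ or $C_3$. The induction closes with $C_3=2C_4$ and $c_1=1/C_3$. Hence $\nu_{J_0}\lesssim1/n$.

For $j>J_0$ we have $\nu_j\le\nu_{j-1}+C_2\Lambda_{j-1}^2/N_j\le CJe^J\nu_{j-1}$. The last $J$ steps therefore multiply $\nu$ by at most $e^{CJ^2}$. $\square$

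## S2 Proofs

### S2.1 Upper bounds

**Proposition S1.** *Let $\gamma<d/4$, and let $\beta$ satisfy Assumption 3 with values in $\mathbb R^Q$. Take pilots as in Lemma S2(b) with $\|\beta_j^\circ-\beta\|\le\epsilon$. In the notation of (2), suppose that*
$$
\nu t\lesssim\epsilon^2,\qquad Q\nu^2t\,k_*^{d-4\gamma}\lesssim\epsilon^4 . \tag{7}
$$
*Then the estimator (3) satisfies $\mathbb E\|\hat r-r\|_1\le C\epsilon+L\,\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c)$, with $C$ independent of $Q$.*

*Proof.* For any pair $w,w'$,
$$
\mu\{\phi_{w,w'}(w^2-w'^2)\}\ge\mu\Big\{|w-w'|\frac{w+w'}{w+w'+\epsilon}\Big\}\ge\|w-w'\|_1-\epsilon .
$$
By antisymmetry, the left side is at most $\Delta(w)+\Delta(w')$. Fix $w\in\mathcal W$ with $\|w-r\|_\infty\le\epsilon$. Since $\Delta(\hat r)\le\Delta(w)$,
$$
\|\hat r-r\|_1\le2\epsilon+2\Delta(w). \tag{8}
$$
We now bound the term of $\Delta(w)$ belonging to an arbitrary $w'$. At a voxel of level $\rho$, both $w$ and $r$ are below $2\rho$. Therefore
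$$
|\mu\{\phi(w^2-r^2)\}|\le4\epsilon,\qquad\|A\beta\|\le2,\qquad\|A\|_{op}\le1/\epsilon .
$$
It follows that $\|A\beta_j^\circ\|\le3$ and $|\langle\beta_1^\circ,A\beta_2^\circ\rangle-\langle\beta,A\beta\rangle|\le5\epsilon$.

*Projection bias.* On a cell $B$ of level $\rho$, the field $w(P_{k(\rho)}\theta)1_B$ lies in the range of $H_B$. On $B$ it differs from $\beta$ pointwise by at most $\epsilon+2\rho|\theta-P_{k(\rho)}\theta|$. Hence
$$
|\mu(\phi r^2)-\langle\beta,A\beta\rangle|\le\sum_B|\phi_B|\,\|\beta1_B-H_B\beta\|^2\le2\epsilon+8\sum_\rho\rho\,\|\theta-P_{k(\rho)}\theta\|^2 .
$$
The last sum is over dyadic levels in $[\epsilon,2L+1]$. Put $\vartheta=(d-4\gamma)/(d+4\gamma)>0$. For $\rho\le\rho_*$ the summand is at most $L^2\epsilon(\rho/\rho_*)^\vartheta$. For $\rho>\rho_*$ it is zero if $k_*=m$, and at most $L^2\rho\epsilon$ otherwise. So the sum is $O(\epsilon)$.

*Fluctuation.* At level $\rho$ there are at most $2k(\rho)^d$ cells with $\phi_B\ne0$, and each $H_B$ has rank at most $2Q$. Thus
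$$
\|A\|_F^2\le4Q\sum_\rho\frac{k(\rho)^d}{\rho^2}
\lesssim Q\sum_\rho\Big[\frac1{\rho^2}+\frac{k_*^d}{\rho_*^2}\min\Big\{\Big(\frac\rho{\rho_*}\Big)^{2\vartheta},\Big(\frac{\rho_*}\rho\Big)^2\Big\}\Big]
\lesssim\frac{Qk_*^{d-4\gamma}}{\epsilon^2}.
$$
Apply Lemma S2(b) with $x=ut$, $u\ge1$. By (7), the resulting bound is $O(u\epsilon)$. A union bound over $w'$ gives, for all $u\ge C$,
$$
\mathbb P\{\Delta(w)>Cu\epsilon,\ \mathcal E_1\cap\mathcal E_2\}\le6|\mathcal W|e^{-ut}\le6e^{-u/2}.
$$
Integrate over $u$ and use (8). Off $\mathcal E_1\cap\mathcal E_2$ the loss is at most $L$. $\square$

*Proof of Remark 2.* Split the domain into $\ell^d$ blocks, with $\ell=\lceil C\epsilon^{-1/\alpha}\rceil$. On each block use polynomials of degree at most $\alpha$, with bounded coefficients on a grid of mesh $c\epsilon$, clipped to $[0,L]$. There are $\epsilon^{-O(1)}$ candidates per block. By Taylor's theorem their product is an $\epsilon$-net, of log-cardinality $O(t\log n)$.

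Cut the cells along block boundaries. This adds $O(t/\epsilon^2)$ to the bound on $\|A\|_F^2$, which is harmless by the first condition in (7). The discrepancy in (3) is now a sum of block terms, each of which vanishes when $w'=w$ on its block. So the sum of the blockwise maxima of their absolute values lies between $\Delta(w)$ and $2\Delta(w)$. This sum can be minimized block by block. The preceding proof then applies with $u\gtrsim\log n$. $\square$

*Proof of the upper bounds in Theorems 1 and 3.* As in Section 4, we may assume $\gamma<d/4$. Stack the coefficients as $G^{-1/2}(\beta_1,\dots,\beta_G)$. This field takes values in $\mathbb R^{Gq}$, has magnitude $r$, and satisfies Assumption 3.

Stack the pilots in the same way. They are unbiased. By Lemma S1, $\nu\lesssim1/(Gn)$, and the exceptional probability is at most $2Ge^{-\lfloor n/2\rfloor}\lesssim\varepsilon_1$. Conditions (7) follow from
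$$
t\le Gn\epsilon^2,\qquad t\,k_*^{d-4\gamma}\le Gn^2\epsilon^4 . \tag{9}
$$
For $\epsilon<1$, these say that $\epsilon\ge\varepsilon_1$ and $\epsilon\ge\varepsilon_2$. Take $\epsilon=\max(\varepsilon_1,\varepsilon_2)$. If this equals one, the claim is trivial. $\square$

*Proof of Theorem 2(a).* Use the pilots of Lemma S3, and let $\epsilon$ be a large multiple of the claimed bound. We may assume $\epsilon<1$. Multiplying both $\nu$ and $\epsilon$ by a factor above one preserves (7), and so does increasing $\epsilon$. Proposition S1 therefore applies. $\square$

*Proof of Corollary 2.* From one third of the sample, compute the sample covariance and threshold it at a large multiple of $\sqrt{\log p/n}$. Theorem 1 of Bickel and Levina (2008) gives, uniformly over this class,
$$
\|\hat K-K\|_{op}=O_P\{(\log p/n)^{(1-s)/2}\}=o_P(n^{-\alpha/(2\alpha+d)}).
$$
Form the pilots $\hat K^{-1}\hat b_j$ from the other two thirds. Given $\hat K$, they are independent. With probability tending to one they have $\nu\lesssim1/n$ and bias at most $\varepsilon_{n,p}$. Apply Proposition S1 conditionally. $\square$

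*Proof of the upper bound in Theorem 4.* Let $\epsilon$ be the stated rate; we may assume $\epsilon<1$. The possible functions $\beta_1^T\beta_2=r_1r_2\,\theta_1^T\theta_2$ have a uniformly bounded $\epsilon$-net $\mathcal W$ of log-cardinality $O(t)$.

Modify (3) as follows. Take $\phi=\operatorname{sign}(w-w')$. Form cells by intersecting the sign sets with cubes of side $1/k$, where $k=\lceil k_*\rceil$. Let $H_B$ project onto the fields $z1_B$. Replace $w^2$ by $w$, and let $\hat\beta_g$ be an unbiased pilot from group $g$.

Inequality (8) holds for the new target. By Cauchy–Schwarz and (5), the projection bias is at most $\|\beta_1-P_k\beta_1\|\,\|\beta_2-P_k\beta_2\|\lesssim\epsilon$. Also $\|A\|_{op}\le1$ and $\|A\|_F^2\lesssim k_*^d$. Lemma S2(b) and the same union bound give a fluctuation of order $\sqrt{t/n}+\sqrt{tk_*^d}/n\lesssim\epsilon$. $\square$

### S2.2 Lower bounds for known covariance

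All images are Gaussian from now on. We use only the first two coordinates of $\mathbb R^q$, with unit vectors $\mathbf e_1,\mathbf e_2$. In this subsection we identify their span with $\mathbb C$.

**Lemma S4.** *Let $\bar\beta$ be fixed. Let $\zeta$ be a random field with $\|\zeta\|^2\le s\le1/(2\kappa)$ that is $s'$-sub-Gaussian on the whole sample space. Given $\zeta$, draw $n$ subjects with coefficient $\bar\beta+\zeta$ and $\sigma^2=1-\langle\zeta,K\zeta\rangle$, and call the mixture law $\mathsf P$. Let $\mathsf P_0$ be the law for $\bar\beta$ and $\sigma^2=1$. If $n\kappa^2ss'\le1/8$, then*
$$
\mathrm{KL}(\mathsf P\|\mathsf P_0)\le\log\{1+\chi^2(\mathsf P\|\mathsf P_0)\}\le3n^2\kappa^2ss' .
$$

*Proof.* Subtract $\langle X,\bar\beta\rangle$ from $y$ and whiten $X$. Both are then standard Gaussian, with cross-covariance $b=K^{1/2}\zeta$. By Mehler's formula, the likelihood ratio for one subject is $\sum_l\|b\|^lh_l(y)h_l(\langle X,b\rangle/\|b\|)$, where the $h_l$ are orthonormal Hermite polynomials. Two such ratios have inner product $\sum_l\langle b,b'\rangle^l$.

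Hence $1+\chi^2=\mathbb E(1-Z)^{-n}$, where $Z=\langle\zeta,K\zeta'\rangle$ and $\zeta'$ is an independent copy of $\zeta$. We have $|Z|\le1/2$, and $Z$ is sub-Gaussian with variance proxy $V=\kappa^2ss'$. Therefore
$$
\mathbb E(1-Z)^{-n}\le\big(\mathbb Ee^{2nZ}\,\mathbb Ee^{2nZ^2}\big)^{1/2}\le e^{n^2V}(1-4nV)^{-1/4}\le e^{3n^2V}.\qquad\square
$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For an integer $32\le\ell\le m/2$ and a binary array $\tau$ indexed by $b\in\{0,\dots,\ell-1\}^d$, put
$$
\chi_\tau(v)=\sum_b\tau_b\,\chi(\ell v-b).
$$
Each bump equals one on a set of $\mu$-measure at least $(4\ell)^{-d}$.

The Varshamov–Gilbert lemma gives at least $2^{\ell^d/8}$ arrays at mutual Hamming distance at least $\ell^d/8$. For any two of them, one function is 1 and the other is 0 on a set of measure at least $4^{-d}/8$. Suppose laws $\mathsf P_\tau$ satisfy
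$$
\mathrm{KL}(\mathsf P_\tau\|\mathsf P_0)\le\ell^d/50\quad\text{for a common }\mathsf P_0 . \tag{10}
$$
Then Fano's inequality shows that every rule for guessing $\tau$ errs with average probability at least $1/2$ (Tsybakov, 2009, Chapter 2). Below, $c_1$ is a sufficiently small constant.

*Proof of the lower bounds in Theorems 1 and 3.*

*The classical terms.* Take $\theta_g\equiv\mathbf e_1$, $\sigma_g=1$ and $r_\tau=c_1(1+\ell^{-\alpha}\chi_\tau)$, with $\ell=\lceil(Gn)^{1/(2\alpha+d)}\rceil$. The divergence from $\tau=0$ is at most $\kappa c_1^2Gn\ell^{-2\alpha}$. So (10) holds, and the risk is at least $c\varepsilon_1$.

For the claim about $\beta$, take $r\equiv1$ and $\theta_\tau=\exp(\mathrm ic_1\ell^{-\gamma}\chi_\tau)$, with $\ell=\lfloor n^{1/(2\gamma+d)}/2\rfloor$. The divergence is $O(c_1^2\ell^d)$ and the separation is of order $c_1\ell^{-\gamma}$.

*Parameters for the term $\varepsilon_2$.* We may assume $\varepsilon_2>\varepsilon_1$. For $G=1$ this forces $\gamma<\gamma^*$. So in both theorems $\gamma<d/4$ and $\gamma\le\alpha/2$. Use (2) with $\epsilon=\varepsilon_2$. By the definition of $\varepsilon_2$,
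$$
Gn^2\epsilon^4\le t\,k_*^{d-4\gamma}. \tag{11}
$$
Also $t\le(Gn)^{d/(2\alpha+d)}=o(Gn)$ and $p\ge Gn$. Together with $\gamma\le\alpha/2$, this gives $t^{1/d}\le k_*$ and $t^{1/d}=o(m)$. Set
$$
\ell=\lceil32t^{1/d}\rceil,\qquad k=\max(\ell,\lfloor k_*\rfloor),\qquad\delta=c_1k_*^{-\gamma},\qquad\rho=c_1\rho_*\le c_1 .
$$
Then $\ell\le m/2$, $\ell\le k\le m$, $k\asymp k_*$ and $\rho\delta^2=c_1^3\epsilon$.

*Random directions with a prescribed mean.* For $j\in\{0,\dots,k\}^d$ let
$$
\psi_j(v)=\prod_{a=1}^d\cos\{\tfrac\pi2(kv_a-j_a)\}\,1\{|kv_a-j_a|\le1\}.
$$
These functions are $Ck$-Lipschitz and satisfy $\sum_j\psi_j^2=1$ on $[0,1]^d$. At most $2^d$ of them are nonzero at any point.

Let $F(x)=\arccos(e^{-x^2/2})$ for $x\ge0$. Then $F(0)=0$ and $F'(x)=x(e^{x^2}-1)^{-1/2}\le1$. With independent uniform signs $\omega_j$, define
$$
r_\tau=\rho\exp(\delta^2\chi_\tau^2/2),\qquad\theta_{\tau,\omega}=\exp\Big\{\mathrm i\sum_j\omega_jF(\delta\chi_\tau\psi_j)\Big\}. \tag{12}
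$$
The field $\beta=r_\tau\theta_{\tau,\omega}$ has length exactly $r_\tau$. Its mean does not depend on $\tau$, because
$$
\mathbb E_\omega\beta=r_\tau\prod_j\cos F(\delta\chi_\tau\psi_j)=r_\tau\exp\Big(-\tfrac12\delta^2\chi_\tau^2\sum_j\psi_j^2\Big)=\rho .
$$
Assumption 3 holds for small $c_1$. Indeed $\|r_\tau\|_{C^\alpha}\le\rho+C\rho\delta^2\ell^\alpha\le Cc_1$, and
$$
|\theta(v)-\theta(v')|\le C\delta\min(1,k|v-v'|)\le Cc_1|v-v'|^\gamma .
$$

*Information.* The field $\zeta=\beta-\rho\mathbf e_1$ has mean zero, and $|\zeta|\le C\rho\delta$. Changing $\omega_j$ changes it by at most $C\rho\delta$, and only on $\{\psi_j>0\}$. That set has $\mu$-measure at most $(3/k)^d$. So $\langle u,\zeta\rangle$ changes by at most $C\rho\delta k^{-d/2}\|u1_{\{\psi_j>0\}}\|$. By the moment generating function form of the bounded differences inequality, $\zeta$ is $C\rho^2\delta^2k^{-d}$-sub-Gaussian.

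Draw $\omega$ independently in each group, and choose $\sigma_g$ as in Lemma S4. That lemma and (11) give
$$
\mathrm{KL}(\mathsf P_\tau\|\mathsf P_0)\le CGn^2\rho^4\delta^4k^{-d}\le Cc_1^8\,Gn^2\epsilon^4k_*^{4\gamma-d}\le Cc_1^8t .
$$
The side condition of the lemma holds because $n\rho^4\delta^4k^{-d}\lesssim t/(Gn)\to0$. Thus (10) holds. The functions $r_\tau$ are separated by at least $c\rho\delta^2=cc_1^3\epsilon$ in $\|\cdot\|_1$, which proves the bound. $\square$

*Proof of the lower bound in Theorem 4.* Give both groups the same coefficient and variance. Then $\theta_1^T\theta_2=1$, the target is $r^2$, and there are $2n$ subjects. The classical construction gives the first term.

Let $\epsilon$ be the minimum in the statement, and suppose it exceeds the first term. Then $\gamma<\gamma^*$ and $n^2\epsilon^2\le tk_*^d$. Choose $\ell$ and $k$ as before. Use (12) with $\rho=c_1$ and $\delta=c_1\sqrt\epsilon\le c_1k_*^{-\gamma}$. The smoothness bounds are unchanged, and the divergence is at most $Cc_1^8n^2\epsilon^2k_*^{-d}\le Cc_1^8t$. The functions $r_\tau^2$ are separated by at least $c\rho^2\delta^2=cc_1^4\epsilon$. $\square$

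*Proof of Corollary 1.* For $\hat S=\{\hat r>s\}$,
$$
\mathbb E\mu(\hat S\triangle S)\le s^{-1}\mathbb E\|\hat r-r\|_1+\mu(0<r\le2s).
$$
If $\gamma>0$ or $p=o(n^2)$, then $\varepsilon_{n,p}\to0$. Take $s=\varepsilon_{n,p}^{1/2}$, so that the first term vanishes. By the portmanteau theorem, the upper limit of the second is at most the volume of the boundary of $\{f>0\}$, which is zero.

Now let $\gamma=0$ and $p\ge cn^2$ along a subsequence. Apply Lemma S4 with $\bar\beta=0$ and $\zeta(v)=c_1\omega_v\mathbf e_1$, for independent signs $\omega_v$. Here $s=c_1^2$ and $s'=c_1^2/p$, so $\chi^2(\mathsf P\|\mathsf P_0)$ is bounded. Consistency under $\mathsf P_0$ gives $\mathbb E\mu(\hat S)\to0$. By Cauchy–Schwarz the same holds under $\mathsf P$, where $S=\mathcal V$. This contradicts consistency. $\square$

### S2.3 The lower bound for unknown covariance

We use the following result of Abbe and Boix-Adserà (2020; Proposition 3.2 and Theorem 3.6 in arXiv:1806.03227).

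**Information percolation.** *Put independent uniform signs $s_x$ on the vertices of a finite graph. For each edge $e=\{x,x'\}$, independently observe the output $Y_e$ of a symmetric channel with input $s_xs_{x'}$. Put $\pi_e=\mathbb E\{\mathbb E(s_xs_{x'}\mid Y_e)^2\}$. Then, for any two vertices $x,x'$, the quantity $\mathbb E\{\mathbb E(s_xs_{x'}\mid Y)^2\}$ is at most the probability that they are connected when edges are kept independently with probabilities $\pi_e$.*

Noiseless channels are symmetric. So is the channel $Y_e=\sqrt\lambda\,s_xs_{x'}+N(0,1)$. For the latter,
$$
\pi_e=\mathbb E\tanh^2(\sqrt\lambda\,Y_e)\le\min\{1,\lambda(1+\lambda)\}\le2\lambda . \tag{13}
$$

*Proof of Theorem 2(b).* The term $\varepsilon_{n,p}$ follows from Theorem 1. For the other term, suppose that all $N$ images have responses.

*Step 1: hidden directions.* Put $M=\lceil24N(8N)^{1/J}\rceil$ and $k=\lceil(JM)^{1/d}\rceil$. The hypothesis on $p$ gives $k\le m/2$. Choose $JM$ distinct bumps $\chi(kv-b)\mathbf e_2$, and normalize them to orthonormal fields $\varphi_{lj}$, for $l\le J$ and $j\le M$. Their supports are disjoint. Each is bounded by $Ck^{d/2}$ and has Lipschitz constant at most $Ck^{1+d/2}$. With independent uniform signs $\omega_{lj}$, set
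$$
u_l=M^{-1/2}\sum_{j=1}^M\omega_{lj}\varphi_{lj},\qquad l=1,\dots,J .
$$

Fix $a\in(0,1/2]$ with $1+4a^2\le\kappa$. Let $\Sigma$ be the tridiagonal matrix of order $J+1$ with diagonal entries $1+2a^2$ and off-diagonal entries $a^2$. Its eigenvalues lie in $[1,1+4a^2]$. Put $\delta=c_1J^{-1/2}k^{-\gamma}$ and $b_l=a\delta(\Sigma^{-1})_{l1}$. Then $|b_l|\le\delta$. By the cofactor formula,
$$
|b_{J+1}|=\frac{\delta a^{2J+1}}{\det\Sigma}\ge c^JN^{-(1+1/J)\gamma/d}, \tag{14}
$$
where powers of $J$ have been absorbed into $c^J$.

Let $\zeta=\sum_{l\le J}b_lu_l$. Since $k^d\le2^dJM$, this field is bounded by $Cc_1k^{-\gamma}\le1/8$ and has Lipschitz constant at most $Cc_1k^{1-\gamma}$. Because the supports are disjoint, $|\zeta(v)|$ does not depend on $\omega$.

*Step 2: two constant magnitudes.* For $0\le\eta\le1/4$, put $r_\pm=1/2\pm\eta$ and $z_\pm=(r_\pm^2-|\zeta|^2)^{1/2}$. The functions $z_\pm$ are nonrandom, and $\eta\le(z_+-z_-)/2\le2\eta$ pointwise. By continuity we can choose $\eta\in[|b_{J+1}|/2,\,|b_{J+1}|]$ so that
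$$
u=\frac{z_+-z_-}{2b_{J+1}}\,\mathbf e_1
$$
has norm one. Put $\bar\beta=\frac12(z_++z_-)\mathbf e_1$. Let $\varsigma$ be a further independent uniform sign, and set $u_{J+1}=\varsigma u$.

For each subject, draw a standard Gaussian field $W_i$ and standard normal variables $g_{i0},\dots,g_{i,J+1},e_i'$, all independent. Set
$$
X_i=W_i+a\sum_{l=1}^{J+1}(g_{i,l-1}+g_{il})u_l,\qquad y_i=\langle X_i,\bar\beta\rangle+\delta g_{i0}+e_i' .
$$
Given $(\omega,\varsigma)$, the pairs $(X_i,y_i)$ are i.i.d. and jointly Gaussian. The covariance $K$ acts as $\Sigma$ on the orthonormal system $u_1,\dots,u_{J+1}$, and as the identity on its orthogonal complement. So Assumption 2 holds. The residual variance lies in $[1,1+\delta^2]$. The regression coefficient is
$$
\beta=\bar\beta+a\delta K^{-1}u_1=\bar\beta+\zeta+\varsigma b_{J+1}u=z_\varsigma\mathbf e_1+\zeta .
$$
Its length is the constant $r_\varsigma$. Its direction is a Lipschitz function of $\zeta$, so it has $\gamma$-Hölder constant at most $Cc_1$. Thus Assumption 3 holds.

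*Step 3: the sign $\varsigma$ cannot be learned.* Reveal the following variables for every $i$:

- $|g_{il}|$ for $0\le l\le J$;
- $\operatorname{sign}g_{i0}$ and $\varsigma\operatorname{sign}g_{iJ}$;
- $\varsigma g_{i,J+1}$, which is independent of $\varsigma$ and of all the other revealed variables;
- for $l\le J$, $j\le M$ and $l'\in\{l-1,l\}$, the variable $Y_{il'lj}=a\sqrt{2/M}\,g_{il'}\omega_{lj}+N(0,1)$, with independent noises.

The data can be simulated from these. The coordinate $\langle X_i,\varphi_{lj}\rangle$ is the sum of the two corresponding $Y$'s divided by $\sqrt2$. The coordinate $\langle X_i,u\rangle$ is $a(\varsigma g_{iJ}+\varsigma g_{i,J+1})$ plus independent noise. The other coordinates are pure noise. Finally, $y_i$ is obtained from $X_i$, $g_{i0}$ and independent noise.

Condition on the $|g_{il}|$. Form a graph whose vertices carry the signs $\operatorname{sign}g_{il}$ (for $0\le l\le J$), $\omega_{lj}$ and $\varsigma$, together with a root of sign $+1$. Noiseless edges join the root to each $g_{i0}$, and $\varsigma$ to each $g_{iJ}$. Each $Y_{il'lj}$ is a Gaussian edge, and (13) gives $\pi_e\le g_{il'}^2/M$. Multiplying all signs, including that of the root, by one independent uniform sign changes no observation. So the percolation bound applies to the root and $\varsigma$.

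A self-avoiding path from the root to $\varsigma$ has two noiseless edges and $2h$ Gaussian edges, with $h\ge J$. A $g$-vertex has at most $2M$ Gaussian edges, and an $\omega$-vertex has at most $2N$. So there are at most $N(4MN)^h$ such paths. Each $g$-vertex meets at most two edges of the path, and $\mathbb Eg^4=3$. After averaging over the $|g_{il}|$, a path is therefore open with probability at most $3^hM^{-2h}$. Hence
$$
\mathbb E\{\mathbb E(\varsigma\mid\text{data})^2\}\le N\sum_{h\ge J}(12N/M)^h\le2N(12N/M)^J\le1/4 .
$$

Every guess of $\varsigma$ thus errs with probability at least $1/4$. Given any $\hat r$, guess the sign whose constant $r_\pm$ is nearer to $\hat r$ in $\|\cdot\|_1$. An error implies $\|\hat r-r\|_1\ge\eta$. The risk is therefore at least $\eta/4\ge|b_{J+1}|/8$, and (14) completes the proof. $\square$
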